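# Exact Phylodynamic Likelihood in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a genealogy under a nonlinear, structured Markov population model solves a filter equation whose dimension is exponential in the number of coexisting lineages. We show that it can nevertheless be estimated in polynomial time. We assume that the density-dependent factors in the per-capita rates are Lipschitz and stay away from zero, and that lineages mix among the demes that the samples do not distinguish. For each such model we construct an unbiased estimator with mean relative error $\varepsilon$ on genealogies drawn from the model. Its cost is polynomial in the population size, the time horizon, and $1/\varepsilon$. The sampling intensity is arbitrary, and the dynamics need be neither stable nor stationary. The result covers the seasonally forced SEIRS model, started from a single case, up to times exponential in the population size. We also show that the mixing hypothesis cannot be dropped. Under a standard cryptographic assumption, a hidden heritable strain makes even exponentially crude unbiased estimation intractable on the model's own data.

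## 1. Introduction

A dated genealogy of sampled pathogens carries information about the transmission process that produced it. To use all of that information one needs the *phylodynamic likelihood*, the density of the genealogy under a model of transmission. King, Lin & Ionides (2024), henceforth KLI, obtained this density for a broad class of Markov models in which lineages are divided among subpopulations called demes. It solves a filter equation whose state consists of the population counts and a *coloring*, which assigns a deme to each lineage of the genealogy.

It has remained unclear whether this equation can be solved efficiently. With $D$ demes and $\ell$ coexisting lineages there are $D^\ell$ colorings, and in a densely sampled epidemic $\ell$ is proportional to the population size. KLI use sequential Monte Carlo, and they close with the hope that proposals informed by future observations will make the computation efficient.

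Earlier tractable methods give up structure, nonlinearity, or exactness. With one deme there are no colorings, and nonlinear models can be treated directly (Leventhal et al. 2014; Vaughan et al. 2019; King et al. 2022). If lineages do not interact, a pruning recursion handles any number of demes (Maddison et al. 2007; Stadler & Bonhoeffer 2013). When both features are present, one can use coalescent approximations (Volz 2012; Müller et al. 2017) or pass to an infinite-population limit in which lineages decouple (DeWitt et al. 2024). We know of no algorithm for nonlinear structured models that is proved to reach a prescribed accuracy in time polynomial in both the population size $N$ and the horizon $T$.

This paper gives one. The essential hypothesis concerns individual lineages, which must be able to move among the demes that the data leave ambiguous. The population as a whole may oscillate, crash, switch between attractors, or be chaotic. The degree of the polynomial depends on the model, and we have not tried to make it small.

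The proof rests on three observations about blocks of time of length $O(\log(NT/\varepsilon))$.

1. On one block, the typical histories of the nonlinear model are covered, up to a polynomial factor in probability, by polynomially many linear birth-death models.
2. In each linear model, the colorings at the two ends of a block are almost independent given the genealogy.
3. The state at each block boundary can therefore be proposed from the nearby data alone. Summing over all ways to connect the proposals makes the errors of different blocks add, where ordinary importance sampling would multiply them.

Several ingredients are borrowed.

- Kühnert et al. (2014) evaluated a birth-death likelihood along an epidemic trajectory, and van der Meulen & Schauer (2020) use tractable auxiliary processes as guided proposals on trees.
- Bounded relative entropy between a mean-field system and its decoupled version is familiar from propagation of chaos (Ben Arous & Zeitouni 1999).
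- Birkhoff's contraction is a standard tool in filtering (Atar & Zeitouni 1997).
- Summing over all paths through independently drawn candidates appears in Neal (2003), Lin et al. (2005), Aitchison (2019) and Kuntz et al. (2022).
- We weight mixtures as in Veach & Guibas (1995) and truncate importance weights in the manner of Chatterjee & Diaconis (2018).

The new step is the proof that a computable proposal dominates the exact posterior of the coloring within a polynomial factor, however long the genealogy.

We define the models in §2 and the estimator in §3. The theorems are stated in §4 and illustrated in §5, and the main proofs are in the appendices.

## 2. Mathematical preliminaries

**2.1. Notation.** For $n,\ell\in\mathbb Z_+^D$ and $\theta\in(0,1]^D$, write
$$\theta^n=\prod_i\theta_i^{n_i},\qquad (n)_\ell=\prod_i n_i(n_i-1)\cdots(n_i-\ell_i+1).$$
The $i$th unit vector is $\mathbf 1_i$. The letter $C$ denotes a constant that may change from line to line. It depends only on the skeleton of the model and the number $\kappa$, both defined below.

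**2.2. Population process.** The population $X_t$, $0\le t\le T$, is a Markov jump process with initial law $p_0$ on a set $\mathbb X\subseteq\{x\in\mathbb Z_+^d:\sum_i x_i\le N\}$, where $N\ge2$. The first $D$ compartments are the demes, and $n(x)$ is the vector of their occupancies. Each jump has a mark $u$ from a finite set and adds a fixed vector $v_u$ to the state. Marks are of two kinds.

- A *lineage mark* picks a uniformly random lineage, its *subject*, from a deme $i(u)$ and replaces it by $r^u_l$ lineages in each deme $l$. The subject is counted among these products if it survives. Some lineage marks are *sampling marks*. These record a sample of the subject, together with a label determined by $u$.
- A *neutral mark* leaves the lineages unchanged.

The rates are
$$
\alpha_u(t,x)=\begin{cases}n_{i(u)}(x)\,c_u(t)\,f_u(x/N),&u\text{ a lineage mark},\\ N\,c_u(t)\,f_u(x/N),&u\text{ neutral},\end{cases}\tag{1}
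$$
and they vanish whenever the jump would leave $\mathbb X$. The *skeleton* consists of $d$, $D$, and the marks with their vectors, subject demes and labels.

**2.3. Hypotheses.** Fix $\kappa\ge1$. Call a non-sampling lineage mark *steady* if $c_u(t)\ge1/\kappa$ for all $t$.

> **(S) Smoothness.** Each $c_u$ is càdlàg with values in $[0,\kappa]$. Each $f_u:[0,1]^d\to[0,\kappa]$ is $\kappa$-Lipschitz.
>
> **(M) Mixing.** The demes are partitioned into classes. A non-sampling mark leaves its products in the class of its subject, and the label of a sampling mark determines the class of its subject. For any demes $i,l$ of one class, some finite sequence of steady events turns a single lineage in $i$ into a single lineage in $l$.

With one class, only the last sentence of (M) has content. The functions $c_u$ may depend on $N$, so sampling can be dense, sparse or intermittent. Our error bound involves
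$$
p_*=\mathbb P\big[f_u(X_t/N)<1/\kappa\ \text{ for some lineage mark }u\text{ and some }t\le T\big].
$$
In mass-action epidemic models, $p_*$ is the probability that the susceptible fraction ever falls below $1/\kappa$.

**2.4. Genealogies.** The datum $Z$ is the obscured genealogy of KLI. It is the dated forest of ancestors of the samples, with roots at time $0$, with the sample labels retained and the demes erased. Its nodes are the samples and branch points, and $|Z|$ is their number. The likelihood $\mathcal L(Z)$ is its density with respect to Lebesgue measure on node times and counting measure on the remaining structure.

Under (M), $Z$ determines the class of every branch: follow the branch forward until it first meets a sample. A coloring is *admissible* if it gives each branch a deme of that class.

**2.5. Cost.** As is usual for birth-death likelihoods, we treat real arithmetic and the integration of ordinary differential equations as exact. We charge one unit for each of the following: an arithmetic operation; a uniform random number; an evaluation of $p_0$, $c_u$ or $f_u$; the integration of a system of fixed dimension over a unit interval; and the inversion of an integrated hazard on such an interval.

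## 3. Construction of the estimator

**3.1. Blocks.** Fix $\varepsilon\in(0,1/2)$ and put
$$
m=\big\lceil C_0\log\big(N(T+1)/\varepsilon\big)\big\rceil,\qquad K=\max\{1,\lfloor T/m\rfloor\},\qquad t_k=kT/K,
$$
where $C_0\ge1$ is chosen in Appendix A. Block $k$ is $(t_{k-1},t_k]$. Its length is less than $2m$, and is at least $m$ if $K>1$. A factor $e^{Cm}$ is polynomial in $N$, $T$ and $1/\varepsilon$. We disregard the null set of genealogies with simultaneous nodes or with a node at some $t_k$.

Number the branches crossing $t_k$ in the order of their earliest sampled descendants. Then $Z$ is equivalent to the sequence $z_1,\dots,z_K$ of its restrictions to the blocks. The forest $z_k$ has *roots* at $t_{k-1}$ and numbered *tips* at $t_k$, and it determines the numbering of its roots. The forest $z_K$ has no tips.

A *state* at $t_k$ is a pair $\sigma=(x,y)$. Here $x\in\mathbb X$, and $y$ is an admissible coloring of the branches crossing $t_k$ whose vector of color counts satisfies $\ell(y)\le n(x)$.

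Given $x$ and a list $y'$ of demes, consider the following experiment. Run the population across block $k$ from $x$. At $t_k$, choose distinct lineages uniformly at random, one from each deme named in the list. If there are too few, the experiment has no outcome. Otherwise, trace these lineages and the samples of the block back to $t_{k-1}$.

The outcome comprises the *history* $H$ (the times and marks of the jumps), the final counts $x'$, a forest $z_k$, and the colors $y$ of its roots. Put $\sigma=(x,y)$ and $\sigma'=(x',y')$. Let $A_k(dH;\sigma,\sigma')$ be the density of the outcome in $z_k$, regarded as a measure in $H$, and let $A_k(\sigma,\sigma')$ be its total mass. We suppress $z_k$ in the notation. If $\Pi_k$ is the transition matrix of $X$ across the block, then
$$
\sum_y\int A_k\big((x,y),(x',y')\big)\,dz_k\le\Pi_k(x,x').\tag{2}
$$

**Lemma 1.** *The joint density of $Z$, the states $\sigma_0,\dots,\sigma_K$ and the block histories is $p_0(x_0)\prod_kA_k(dH_k;\sigma_{k-1},\sigma_k)$. In particular,*
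$$
\mathcal L(Z)=\sum_{\sigma_0,\dots,\sigma_K}p_0(x_0)\prod_{k=1}^KA_k(\sigma_{k-1},\sigma_k).\tag{3}
$$

*Proof.* Given the whole history, the choices of subjects in different blocks are independent. The law of the genealogy is unchanged if lineages are permuted uniformly within demes at each $t_k$. Hence, given the history and the colored genealogy after $t_k$, the ancestral lineages at $t_k$ are a uniform choice with the prescribed colors, independent of the earlier choices. Apply this for $k=K,\dots,1$ and use the Markov property of $X$. ∎

Thus $A_k$ is the propagator of KLI's filter equation across block $k$.

**3.2. Linear models.** Let $b(t,\xi)=N^{-1}\sum_uv_u\alpha_u(t,N\xi)$ be the drift, with (1) read for real arguments. Extend $b$ and $f_u$ to $\mathbb R^d$ by projection onto $[0,1]^d$, and put $\bar f_u=\max\{f_u,1/\kappa\}$.

Cut block $k$ into unit intervals, the last possibly shorter. An *environment* is a path $\eta$ that starts in $\mathbb X/N$, solves $\dot\eta=b(t,\eta)$ within each interval, and jumps by $w_i/\sqrt N$ at the end of the $i$th interval. We require $w_i\in\mathbb Z^d$ and $\sum_i|w_i|_1\le C_1m$, where $C_1$ is chosen in Lemma 4. Let $\mathcal N_k$ be the finite set of environments.

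In the *linear model* $\eta$, a lineage mark has per-capita rate
$$a_u^\eta(t)=c_u(t)\,\bar f_u(\eta_t).$$
Neutral marks keep their true rates, taken to be zero outside $\mathbb X$. The lineages then form a multitype branching process.

The likelihood ratio of a true history to a linear one is
$$
W_\eta(H)=\prod_{(\tau,u)\in H}\frac{f_u(X_{\tau-}/N)}{\bar f_u(\eta_\tau)}\;\exp\Big(-\int\sum_un_{i(u)}(X_\tau)\,c_u(\tau)\big[f_u(X_\tau/N)-\bar f_u(\eta_\tau)\big]\,d\tau\Big).
$$
The product and sum run over lineage marks, and $W_\eta=0$ if $H$ leaves $\mathbb X$. Let $A_k^\eta$ be the propagator of the linear model. The law of the genealogy given the history does not involve the rates, so
$$
A_k(dH;\sigma,\sigma')=W_\eta(H)\,A_k^\eta(dH;\sigma,\sigma').\tag{4}
$$

**3.3. Pruning.** Fix $\eta\in\mathcal N_k$ and $\theta\in(0,1]^D$. Start the linear model from one lineage in deme $i$ at time $\tau$, and let $n(\tau')$ count its descendants at $\tau'$. Define
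$$
\varphi_i(\tau)=\mathbb E\big[\theta^{n(t_k)};\ \text{no sample in }(\tau,t_k]\big],
$$
$$
M_{il}(\tau,\tau')=\mathbb E\big[n_l(\tau')\,\varphi(\tau')^{n(\tau')-\mathbf 1_l};\ \text{no sample in }(\tau,\tau']\big].
$$
These solve the usual differential equations of the multitype birth-death likelihood. We have $0<\varphi_i\le1$ and $M(\tau,\tau'')=M(\tau,\tau')M(\tau',\tau'')$.

Give an edge of $z_k$ spanning $(\tau,\tau')$, with end colors $i$ and $l$, the weight $M_{il}(\tau,\tau')$. Give a node at time $\tau$, entered in deme $i$ and left by children with color counts $\ell$, the weight
$$\sum_ua_u^\eta(\tau)\,(r^u)_\ell\,\varphi(\tau)^{r^u-\ell}.$$
This sum is over the marks with subject deme $i$ that match the node: sampling marks with its label if it is a sample, and non-sampling marks otherwise.

Let $G_{k,\eta,\theta}(y,y')$ be the product of all these weights, summed over the interior colors, with root colors $y$ and tip colors $y'$. One pruning pass computes it.

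**Lemma 2.** *Write $n=n(x)$, $n''=n(x'')$, $\ell=\ell(y)$ and $\ell'=\ell(y')$. Then*
$$
\sum_{x''}A_k^\eta\big((x,y),(x'',y')\big)\,(n'')_{\ell'}\,\theta^{n''-\ell'}=(n)_\ell\,\varphi(t_{k-1})^{n-\ell}\,G_{k,\eta,\theta}(y,y').
$$

*Proof.* The factor $(n'')_{\ell'}$ turns the uniform choice of tips into a sum over all choices, and each unchosen lineage at $t_k$ in deme $i$ receives weight $\theta_i$. There are $(n)_\ell$ ways to identify the roots with initial lineages. By the branching property, each remaining initial lineage contributes its factor $\varphi_i(t_{k-1})$. Conditioning on successive nodes shows that each tree contributes its factor of $G$. ∎

By (M), $M_{il}(\tau,\tau')>0$ whenever $\tau<\tau'$ and $i,l$ share a class. If the classes in $Z$ are inconsistent, or some node has zero weight for all admissible colors, or some $t_k$ admits no state, then $\mathcal L(Z)=0$ and we return $0$. Otherwise $G_{k,\eta,\theta}(y,y')>0$ for all $\eta$, $\theta$ and admissible $y,y'$. We assume this from now on.

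**3.4. Bridges.** For a state $\sigma'=(x',y')$, with $n'=n(x')$ and $\ell'=\ell(y')$, define
$$
\theta_i(\sigma')=1-\frac{\ell'_i}{n'_i+1},\qquad \rho_{\sigma'}(x'')=\frac{(n'')_{\ell'}\,\theta^{n''-\ell'}}{(n')_{\ell'}\,\theta^{n'-\ell'}},\quad\text{where }\theta=\theta(\sigma').
$$
Increasing $n''_i\ge \ell_i'$ by one multiplies the numerator by $\theta_i(n''_i+1)/(n''_i+1-\ell'_i)$. This ratio is nonincreasing in $n''_i$ and equals $1$ at $n''_i=n'_i$. Hence $0\le\rho_{\sigma'}\le1=\rho_{\sigma'}(x')$. Using Lemma 2, put
$$
B_k^\eta(\sigma,\sigma')=\sum_{x''}A_k^\eta\big(\sigma,(x'',y')\big)\,\rho_{\sigma'}(x'')=\frac{(n)_\ell\,\varphi(t_{k-1})^{n-\ell}}{(n')_{\ell'}\,\theta^{n'-\ell'}}\;G_{k,\eta,\theta}(y,y'),\tag{5}
$$
and $B_k=\sum_{\eta\in\mathcal N_k}B_k^\eta$. Since $\rho_{\sigma'}\le1$, the linear-model version of (2) gives
$$
\sum_y\int B_k\big((x,y),(x',y')\big)\,dz_k\le|\mathcal N_k|.\tag{6}
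$$

To estimate $A_k(\sigma,\sigma')$, draw $\eta$ with probability $B_k^\eta/B_k$. Then draw a history $H$ from the normalized measure $\sum_{x''}\rho_{\sigma'}(x'')A_k^\eta(dH;\sigma,(x'',y'))$.

This second draw is the usual conditional simulation of a branching process (compare Freyman & Höhna 2019). Let $F_i(\tau)$ be the pruning message along an edge.

- A lineage on that edge in deme $i$ undergoes the non-sampling mark $u$, and continues in deme $l$, at rate $a_u^\eta\,r_l^u\,\varphi^{r^u-\mathbf 1_l}F_l/F_i$.
- At a node, the mark and the colors of the children are drawn in proportion to their terms in the recursion.
- A lineage off the forest undergoes the non-sampling mark $u$ at rate $a_u^\eta\varphi^{r^u}/\varphi_i$.
- Neutral events are simulated forward, given the lineage events.

To control the running time, draw an independent cap $\Gamma$ with $\mathbb P[\Gamma\ge h]=s(h):=\min\{1,(h_0/h)^2\}$, where $h_0=\lceil C_1Nm\rceil$. Return $0$ as soon as the number $|H|$ of events exceeds $\Gamma$, or if $H$ leaves $\mathbb X$. Otherwise return
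$$
\hat A_k(\sigma,\sigma';\xi)=\frac{B_k(\sigma,\sigma')\;\mathbf 1\{X_{t_k}=x'\}}{s(|H|)\sum_{\eta\in\mathcal N_k}W_\eta(H)^{-1}},\tag{7}
$$
with $1/0=\infty$ in the sum. Here the *seed* $\xi$ is the sequence of uniform random numbers used.

**Lemma 3.** *For every bounded function $g$ of the history,*
$$\mathbb E_\xi\big[\hat A_k\,g(H)\big]=\int g(H)\,A_k(dH;\sigma,\sigma').$$
*If $|H|\le h_0$, then $\hat A_k\le B_k\min_\eta W_\eta(H)$.*

*Proof.* The factor $1/s(|H|)$ compensates for the cap. The $W_\eta$ are either all zero or all positive. On the set where they are positive and $X_{t_k}=x'$, we have $\rho_{\sigma'}=1$, so by (4) the law of $H$ is $B_k^{-1}\sum_\eta W_\eta^{-1}A_k(dH;\sigma,\sigma')$. Multiplying by (7) proves the identity. The inequality follows by keeping one term of the sum in (7). ∎

**3.5. Proposals.** At each $t_k$, fix any admissible coloring $y_k^*$. Note that $\theta(\sigma)$ depends only on $(x,\ell(y))$ and takes at most $(N+1)^{2D}$ values.

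Consider the indices $(\eta,\eta',x,\ell,\theta')$ in which $\eta\in\mathcal N_k$, $\eta'\in\mathcal N_{k+1}$, the pair $(x,\ell)$ is realized by some state at $t_k$, and $\theta'$ is one of those values. For each index, take the law on states that has first coordinate $x$ and gives an admissible coloring $y$ probability proportional to
$$
\mathbf 1\{\ell(y)=\ell\}\;G_{k,\eta,\theta(x,\ell)}(y^*_{k-1},y)\;G_{k+1,\eta',\theta'}(y,y^*_{k+1}).\tag{8}
$$
Omit the first $G$ and $\eta$ if $k=0$, and omit the second $G$, $\eta'$ and $\theta'$ if $k=K$. The proposal $q_k$ is the uniform mixture of these laws. It is positive on every state.

To normalize or sample (8), run the pruning recursion with each message indexed also by the color counts of the branches at $t_k$ that descend from it. This costs a factor polynomial in $N$.

**3.6. Algorithm.** The ensemble size $J\le e^{Cm}$ is specified in Appendix A.

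1. For $k=0,\dots,K$ and $a=1,\dots,J$, draw independently a state $\sigma_k^a\sim q_k$ and a seed $\xi_k^a$.
2. Set $V_0(a)=p_0(x_0^a)/\big(Jq_0(\sigma_0^a)\big)$.
3. For $k=1,\dots,K$, set
$$V_k(a)=\frac1{Jq_k(\sigma_k^a)}\sum_{a'=1}^JV_{k-1}(a')\,\hat A_k(\sigma_{k-1}^{a'},\sigma_k^a;\xi_k^a).$$
4. Return $\hat{\mathcal L}=\sum_aV_K(a)$.

## 4. Results

Theorem 1 bounds the error and cost of the estimator. Corollary 2 gives the consequences for inference, and Theorem 3 shows that some hypothesis like (M) is needed.

**4.1. Estimation in polynomial time.**

**Theorem 1.** *Assume (S) and (M). There is a constant $C$, depending only on the skeleton and $\kappa$, such that the following hold for all $N$, $T$, $p_0$ and $\varepsilon$.*

1. *For each $Z$, we have $\hat{\mathcal L}\ge0$ and $\mathbb E\hat{\mathcal L}=\mathcal L(Z)$.*
2. *For each $Z$, the expected cost is at most $(1+|Z|)\big(N(T+1)/\varepsilon\big)^C$.*
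3. *If $Z$ is drawn from the model, then*
$$\mathbb E\left|\frac{\hat{\mathcal L}}{\mathcal L(Z)}-1\right|\le\varepsilon+2p_*.$$

The proof is in Appendix A.

*Remark 1.* The error in part 3 is relative error in the likelihood of the whole genealogy. The log likelihood is therefore obtained, with high probability, to within a small additive error that does not grow with the number of samples. Part 1 holds for all data, so the estimator can be used in pseudo-marginal methods (Andrieu & Roberts 2009).

**Corollary 2.** *Let $\vartheta$ range over a finite family of models that satisfy (S) and (M) with a common skeleton and $\kappa$. Put $\varepsilon_\vartheta=\varepsilon+2p_*(\vartheta)$.*

1. *If $Z$ is drawn from any member of the family, then*
$$\mathbb E\,\frac{\max_\vartheta|\hat{\mathcal L}_\vartheta-\mathcal L_\vartheta|}{\max_\vartheta\mathcal L_\vartheta}\le\sum_\vartheta\varepsilon_\vartheta.$$
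2. *If $\vartheta$ is drawn from a prior $\pi$ and $Z$ from model $\vartheta$, then the posterior computed from the $\hat{\mathcal L}_\vartheta$ is within $\sum_\vartheta\pi_\vartheta\varepsilon_\vartheta$ of the exact posterior in expected total variation.*
3. *For $Z$ drawn from model $\vartheta$, one can draw at polynomial cost a population history whose law is within $\varepsilon_\vartheta$ of the exact conditional law given $Z$, in expected total variation.*

*Proof.* Theorem 1 says that $\int\mathbb E|\hat{\mathcal L}_\vartheta-\mathcal L_\vartheta|\,dZ\le\varepsilon_\vartheta$. Part 1 follows because the density of $Z$ is at most $\max_\vartheta\mathcal L_\vartheta$.

In part 2, the total variation distance is at most $\sum\pi_\vartheta|\hat{\mathcal L}_\vartheta-\mathcal L_\vartheta|\big/\sum\pi_\vartheta\mathcal L_\vartheta$, and the denominator is the density of $Z$.

For part 3, sample backward through step 3 of the algorithm to select a path of candidates in proportion to its weight. Output the histories generated by its seeds. By Lemmas 1 and 3, for any set $\mathcal S$ of histories,
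$$\mathbb E\big[(\hat{\mathcal L}/\mathcal L)\,\mathbf 1\{\text{output}\in\mathcal S\}\mid Z\big]$$
is the exact conditional probability of $\mathcal S$. Removing the factor $\hat{\mathcal L}/\mathcal L$ changes this by at most $\mathbb E\big[|\hat{\mathcal L}/\mathcal L-1|\mid Z\big]$. ∎

*Remark 2.* A grid of inverse-polynomial spacing in a bounded parameter set of fixed dimension has polynomial size. When the $p_*(\vartheta)$ are negligible, Bayes procedures on such a grid can thus be matched in polynomial time. No identifiability assumption is required.

**4.2. Hardness without mixing.** We use the assumption that Goldreich's generator is pseudorandom at linear stretch (Goldreich 2000; Applebaum 2013; Applebaum & Lovett 2018).

> **(G)** There are an integer $h$ and a balanced predicate $P:\{\pm1\}^h\to\{\pm1\}$ with the following property. Let $s$ be uniform on $\{\pm1\}^n$, and let $e_1,\dots,e_{4n}$ be independent uniform ordered $h$-tuples of distinct indices. Given the tuples, every randomized polynomial-time test has advantage $o(1)$ in distinguishing $(P(s_{e_a}))_{a\le4n}$ from independent uniform signs.

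In the next theorem, algorithms are ordinary randomized ones that read node times to polynomially many digits.

**Theorem 3.** *Assume (G). There is a sequence of models indexed by $N$ that satisfy (S) with a fixed skeleton and $\kappa$, have $p_*=0$ and $T\le N^C$, and have the following properties.*

1. *No algorithm with expected polynomial running time returns $\hat{\mathcal L}\ge0$ such that both of the following hold: $\mathbb E\hat{\mathcal L}\le2\mathcal L(Z)$ for all $Z$, and $\hat{\mathcal L}\ge2^{-N}\mathcal L(Z)$ with probability at least $1/2$ when $Z$ is drawn from the model.*
2. *There is a second such sequence whose laws of $Z$ are at total variation distance $1-o(1)$ from those of the first, although every polynomial-time test between them has advantage $o(1)$.*

The models are described in §5.2, and the proof is in Appendix B.

*Remark 3.* Part 1 applies to every unbiased particle filter, with any choice of KLI's importance kernels that can be implemented in polynomial time. Part 2 applies to every method of inference, whether or not it uses the likelihood.

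## 5. Worked examples

**5.1. SEIRS model.** There are $N$ hosts, and the demes are $\mathrm E$ and $\mathrm I$. Productions are written as $(r_{\mathrm E},r_{\mathrm I})$.

| Mark | Subject | Production | $c_u$ | $f_u$ |
|---|---|---|---|---|
| Transmission | I | $(1,1)$ | $\beta(t)$ | $S/N$ |
| Progression | E | $(0,1)$ | $\varsigma$ | $1$ |
| Recovery | I | $(0,0)$ | $\gamma$ | $1$ |
| Sampling | I | $(0,1)$ | $\psi(t)$ | $1$ |
| Waning | none (neutral) | none | $\omega$ | $R/N$ |

**Corollary 4.** *Suppose that $\beta(t),\varsigma,\gamma,\omega\in[1/\kappa_0,\kappa_0]$, that $0\le\psi(t)\le\kappa_0$, and that $S_0\ge N/\kappa_0$. Then Theorem 1 applies with $p_*\le(T+1)e^{-cN}$, where $C$ and $c>0$ depend only on $\kappa_0$.*

*Proof.* Hypothesis (S) is clear. Progression turns $\mathrm E$ into $\mathrm I$. Transmission followed by recovery of the parent turns $\mathrm I$ into $\mathrm E$. So (M) holds with one class.

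Give each host independent Poisson clocks for progression, recovery and waning. Give it also a rate-$\kappa_0$ clock of infection attempts, each accepted with probability $\beta(t)I/(\kappa_0N)$. With probability at least some $c_0>0$, the first three clocks ring in that order during $[a,a+1]$ and there is no attempt during $[a,a+2]$. The host is then susceptible throughout $[a+1,a+2]$, whatever its state at time $a$.

These events are independent across hosts. On $[0,1]$, use instead the initially susceptible hosts that receive no attempt. Chernoff's bound gives $S\ge c_1N$ on each unit interval, except with probability $e^{-cN}$. Take $\kappa=\max\{\kappa_0,1/c_1\}$. ∎

The epidemic may start from one case, and $\beta(t)$ may be seasonal, in which case the dynamics can be multistable or chaotic (Earn et al. 2000). The same check of (S) and (M) works for the asymptomatic-infection and superspreading models in KLI's Fig. 1. It also works for their two-strain model if samples record the strain.

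**5.2. A hidden strain.** Take $h$ and $P$ from (G). There are $n=N-1$ *carriers* and one *reporter*. A carrier has a location in $\{0,1,\dots,h\}$ and a fixed strain in $\{\pm1\}$, and each combination is a deme. The reporter has its own deme. All carriers start at location $0$, with independent uniform strains. Every move is a sampling event whose label gives the origin and destination but not the strain.

Time is divided into $\lceil3.5\,n^{2h+1}\rceil$ rounds, each with three phases.

1. For time $1$, each carrier at location $0$ moves to each other location at rate $n^{-3}$.
2. For time $n^{2h+1}$, nobody moves, and the reporter is sampled without removal at rate
$$1+\frac12\sum_{s\in\{\pm1\}^h}P(s)\prod_{i=1}^h\frac{x_{i,s_i}}N,$$
where $x_{i,s}$ counts the carriers of strain $s$ at location $i$.
3. For time $n$, each carrier away from location $0$ returns at rate $1$.

The reporter's rate lies in $[1/2,3/2]$ on $\mathbb X$, and we clip it to that range elsewhere. Thus (S) holds and $p_*=0$. In the second model of Theorem 3, a carrier's strain is redrawn uniformly whenever it leaves location $0$.

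Hypothesis (M) would hold if the labels recorded the strain. It would also hold if strains flipped at any fixed positive rate. The obstacle is a trait that is both unobserved and permanent.

## 6. Discussion

The exponential dimension of the filter equation does not by itself prevent efficient computation. The population counts take only polynomially many values, so any long memory they carry can be summed over. The colorings are exponentially numerous, but when lineages mix they carry only a short memory. This is why Theorem 1 needs no stability assumption. Theorem 3 shows what can happen when the colorings retain their memory.

The proposals use future observations, as KLI anticipated. It suffices to look one block ahead, provided that one mixes over a finite set of possibilities for what lies beyond.

The results have several limitations.

- The exponent in Theorem 1 depends on $\kappa$ and on the skeleton, including the number of demes. The algorithm as written is not proposed for practical use, and we have not analyzed rounding error.
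- Accuracy is guaranteed on data from the model or, in the sense of Corollary 2, from a family containing it. For arbitrary genealogies we prove only unbiasedness.
- Each event has at most one subject and occurs at a random time. This excludes Moran replacement and bulk sampling.
- The estimator evaluates the rates, so it is not plug-and-play.

The main question left open is whether the exponent can be made independent of the number of demes when they interact through only a few aggregate quantities.

## Index of symbols

| Symbol | Meaning | Definition |
|---|---|---|
| $n(x)$, $r^u$, $c_u$, $f_u$ | occupancy, production, rate factors | §2.2 |
| $\kappa$, $p_*$ | model bound, probability of a small rate factor | §2.3 |
| $m$, $K$, $z_k$ | block scale, number of blocks, forest in a block | §3.1 |
| $\sigma$, $A_k$ | state, exact propagator | §3.1 |
| $\mathcal N_k$, $W_\eta$ | environments, likelihood ratio | §3.2 |
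| $\varphi$, $M$, $G$ | pruning quantities | §3.3 |
| $B_k$, $\hat A_k$ | linear surrogate, estimate of $A_k$ | §3.4 |
| $q_k$, $J$ | proposal, ensemble size | §§3.5–3.6 |

## Appendix A. Proof of Theorem 1

Throughout, $m\ge\log N$, so that $|\mathbb X|\le e^{Cm}$. Until the last step, the constants $C$ do not depend on $C_0$.

**A1. Covering the histories.**

**Lemma 4.** *One can choose $C_1$ so that $|\mathcal N_k|\le e^{Cm}$ and the following holds from any initial state of block $k$, with probability at least $1-3e^{-m}$. Either $f_u(X_\tau/N)<1/\kappa$ for some lineage mark $u$ and some $\tau$ in the block, or*
$$|H|\le h_0\qquad\text{and}\qquad\min_{\eta\in\mathcal N_k}W_\eta(H)\le e^{Cm}.$$

*Proof.* An environment is specified by its starting point and by an integer vector of dimension at most $2md$ and $\ell^1$-norm at most $C_1m$. There are at most $2^{4md+C_1m}$ such vectors, which gives the bound on $|\mathcal N_k|$. The total jump rate is at most $CN$, so $|H|\le h_0$ except with probability $e^{-m}$ when $C_1$ is large.

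The process $X_t-N\int^tb(\tau,X_\tau/N)\,d\tau$ is a martingale. Let $\sqrt N\Delta_i$ be its largest displacement from the start of the $i$th unit interval during that interval. We use Bernstein's inequality (van de Geer 1995): a real martingale started at $0$, with jumps at most $a$ in size and predictable variation at most $v$, reaches absolute value $r$ with probability at most $2\exp(-r^2/(2v+2ar))$.

Here $a\le C$ and $v\le CN$. Also $\Delta_i\le C\sqrt N$ surely, because $X$ and $Nb$ are $O(N)$. So $\Delta_i$ has a sub-Gaussian tail given the past, and $\mathbb E[\exp(\Delta_i^2/C)\mid\text{past}]\le2$. There are at most $2m$ intervals, and therefore
$$
\sum_i\Delta_i^2\le Cm\quad\text{except with probability }e^{-m}.\tag{A1}
$$

Start a path $\eta$ at $X_{t_{k-1}}/N$. At the end of the $i$th interval, choose $w_i$ by rounding $\sqrt N(X/N-\eta)$ to an integer vector. Since $b$ is $C$-Lipschitz, Gronwall's inequality gives $\sqrt N\,|X/N-\eta|\le C(1+\Delta_i)$ on that interval. On the event (A1) it follows that $\sum_i|w_i|_1\le Cm$, with $C$ independent of $C_1$. Thus $\eta\in\mathcal N_k$ for large $C_1$, and
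$$
N\int|X_\tau/N-\eta_\tau|^2\,d\tau\le Cm.\tag{A2}
$$

Now fix any $\eta\in\mathcal N_k$. Let $\alpha_u^\eta$ be its total rates, and put $\chi_\eta=\int\sum_u(\alpha_u-\alpha_u^\eta)^2/\alpha_u^\eta\,d\tau$, omitting terms with $\alpha_u^\eta=0$. Then
$$
W_\eta e^{-\chi_\eta}=\prod_{(\tau,u)\in H}\frac{\alpha_u}{\alpha_u^\eta}\;\exp\Big(-\int\sum_u\alpha_u\Big(\frac{\alpha_u}{\alpha_u^\eta}-1\Big)d\tau\Big).
$$
Under the true model this is the terminal value of a nonnegative local martingale started at $1$, so its mean is at most $1$. Except with probability $e^{-m}$, therefore, $W_\eta\le|\mathcal N_k|\,e^{m+\chi_\eta}$ for all $\eta$ simultaneously.

If $f_u(X_\tau/N)\ge1/\kappa$ throughout the block for all lineage marks, then $f_u=\bar f_u$ along the history. Since $\bar f_u$ is Lipschitz and bounded below, $\chi_\eta\le CN\int|X/N-\eta|^2$. Apply this to the environment in (A2). ∎

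**A2. Forgetting along the genealogy.** Call $z_k$ *shallow* if it has at most $N$ tips and no path from a root to a tip contains more than $\Lambda m$ nodes.

**Lemma 5.** *There is a constant $\Lambda$ such that $z_k$ is shallow with probability at least $1-e^{-m}$. If $C_0$ is large enough and $z_k$ is shallow, then every $G=G_{k,\eta,\theta}$ satisfies*
$$
\frac12\le\frac{G(y,y')\,G(\bar y,\bar y')}{G(\bar y,y')\,G(y,\bar y')}\le2
$$
*for all admissible root colorings $y,\bar y$ and tip colorings $y',\bar y'$.*

*Proof.* Give each living lineage the weight $e^j$, where $j$ counts the events on its ancestral line since $t_{k-1}$. Per-capita rates and productions are bounded, so the expected total weight at $t_k$ is at most $Ne^{Cm}$. Markov's inequality proves the first assertion for large $\Lambda$.

The second assertion is trivial if there are no tips. Otherwise $K>1$, and the block has length at least $m$. For a strictly positive, possibly rectangular, matrix $Y$, define
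$$
\Delta(Y)=\max_{i,i',l,l'}\log\frac{Y_{il}Y_{i'l'}}{Y_{il'}Y_{i'l}},\qquad\lambda(Y)=\tanh\frac{\Delta(Y)}4.
$$
Birkhoff's theorem states that $\lambda(Y)$ is the contraction ratio of $Y$ in Hilbert's projective metric, so that $\lambda(YY')\le\lambda(Y)\lambda(Y')$ (Birkhoff 1957; Seneta 2006, Ch. 3).

Put $\tau_0=1/(2\Lambda+4)$. The entries of $M(\tau,\tau+\tau_0)$ within a class are at most $C$, because $\varphi\le1$ and the expected number of descendants is bounded. They are at least $1/C$, because the sequence of steady events in (M) occurs, with no other event, with at least that probability. In that case the population is a single lineage and no factor $\varphi$ appears. So these matrices have $\lambda\le\lambda_0<1$, uniformly in $\eta$ and $\theta$.

Fix one tip and the root above it, and hold all other root and tip colors fixed. As a function of the two free colors, $G$ is a positive multiple of a product of matrices along the connecting path. Edge matrices alternate with node matrices, which absorb the side branches. Restricted to the appropriate classes, the edge matrices are strictly positive, and the node matrices are nonnegative and nonzero.

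An edge of length $L$ contains in its interior at least $L/(2\tau_0)-1$ disjoint closed intervals of length $\tau_0$. The path has at most $\Lambda m+1$ edges, so it contains at least
$$\frac m{2\tau_0}-\Lambda m-1\ge m$$
such intervals. Each stretch before, between or after these intervals begins and ends with a piece of edge of positive length. Its matrix is therefore strictly positive. Birkhoff's theorem gives $\lambda\le\lambda_0^m$ for the whole path, whence $\Delta\le8\lambda_0^m$ once $\lambda_0^m\le1/2$.

Finally, $G$ is a product over trees, each with one root. Change $y'$ into $\bar y'$ one tip at a time. The logarithm of the ratio in the lemma becomes a sum of at most $N$ terms, each at most $8\lambda_0^m$ in absolute value. For large $C_0$, we have $8N\lambda_0^m\le\log2$. ∎

**A3. The proposals dominate the posterior.** Set $A_0=B_0=\hat A_0=p_0(x_0)$ and $A_{K+1}=B_{K+1}=1$, with dummy states $\sigma_{-1}$ and $\sigma_{K+1}$. Write $B_k*B_{k+1}$ for the product summed over the middle state, and likewise $A_k*A_{k+1}$.

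**Lemma 6.** *If the forests adjacent to $t_k$ are shallow, then for all states $\sigma_-,\sigma,\sigma_+$,*
$$
\frac{B_k(\sigma_-,\sigma)\,B_{k+1}(\sigma,\sigma_+)}{(B_k*B_{k+1})(\sigma_-,\sigma_+)}\le e^{Cm}q_k(\sigma).
$$

*Proof.* The left side is a probability distribution in $\sigma=(x,y)$. Expand both factors over environments. In (5), the factors multiplying $G$ depend on $\sigma$ only through $x$ and $\ell(y)$. The distribution is thus a mixture, over $(\eta,\eta',x,\ell)$, of laws proportional to
$$
\mathbf 1\{\ell(y)=\ell\}\;G_{k,\eta,\theta(x,\ell)}(y_-,y)\;G_{k+1,\eta',\theta(\sigma_+)}(y,y_+).
$$
By Lemma 5, replacing $y_-$ and $y_+$ by $y^*_{k-1}$ and $y^*_{k+1}$ multiplies this expression by a constant and by a function of $y$ with values in $[1/4,4]$. After normalization, each law is at most $16$ times the corresponding component (8). The uniform mixture $q_k$ has at most $e^{Cm}$ components. ∎

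Write $\zeta_k=(\sigma_k,\xi_k)$, and consider the function
$$
\hat p(Z,\zeta_0,\dots,\zeta_K)=p_0(x_0)\prod_{k=1}^K\hat A_k(\sigma_{k-1},\sigma_k;\xi_k).
$$
By Lemmas 1 and 3 this is a probability density, the reference measure for the seeds being their uniform law. Under $\hat p$, the genealogy, the states, and the histories generated by the seeds have the same joint law as in the true model.

Let $\mu$ be the conditional law of $(\zeta_k)$ given $Z$. It is a Markov chain. Relative to the law from which the algorithm draws $\zeta_k$, its transition density (its initial density if $k=0$) is
$$
g_k=\frac{\hat A_k}{A_k}\cdot\frac{\mu(\sigma_k\mid\sigma_{k-1})}{q_k(\sigma_k)}.\tag{A3}
$$

**Lemma 7.** *There is $R\le e^{Cm}$ such that, under $\hat p$,*
$$\mathbb P\big[\max_kg_k>R\big]\le p_*+C(K+1)e^{-m}.$$

*Proof.* We use one consequence of Markov's inequality repeatedly.

> $(*)$ If a random element has density $p$, and $p'\ge0$ has total integral at most $c$, then $p'\le c\,e^mp$ at that element, except with probability $e^{-m}$.

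Discard the event defining $p_*$. Each of the following then holds at the random point, for each $k$, except with probability $Ce^{-m}$.

(a) The forest $z_k$ is shallow, by Lemma 5.

(b) $\hat A_k\le e^{Cm}B_k$, by Lemmas 3 and 4.

(c) $A_k\le e^m\hat A_k$. Apply $(*)$ to $\hat p$, with $\hat A_k$ replaced by $A_k$.

(d) $B_k\le e^{Cm}A_k$. Apply $(*)$ to the density $p_0\prod_jA_j$ of $(Z,\sigma_0,\dots,\sigma_K)$, with $A_k$ replaced by $B_k$. To bound the total integral, fix $x_0,\dots,x_K$. Integrate out $(z_1,y_0)$, then $(z_2,y_1)$, and so on. By (2) and (6), each step contributes at most $\Pi_j(x_{j-1},x_j)$, or $|\mathcal N_k|$ when $j=k$, whatever the remaining variables are. Summing over the $x_j$ gives at most $|\mathbb X|\,|\mathcal N_k|\le e^{Cm}$.

(e) $B_k*B_{k+1}\le e^{Cm}A_k*A_{k+1}$ at $(\sigma_{k-1},\sigma_{k+1})$. Argue as in (d), using the marginal density with $\sigma_k$ summed out and replacing both factors.

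(f) $\mu(\sigma_k\mid\sigma_{k-1})\le e^m\mu(\sigma_k\mid\sigma_{k-1},\sigma_{k+1})$. Apply $(*)$ conditionally on $Z$, $\sigma_{k-1}$ and $\sigma_{k+1}$.

Suppose that all of these hold. By (b) and (c), $A_j\le e^{Cm}B_j$ for every $j$. Hence (f), (e) and Lemma 6 give
$$
\mu(\sigma_k\mid\sigma_{k-1})\le e^m\frac{A_kA_{k+1}}{A_k*A_{k+1}}\le e^{Cm}\frac{B_kB_{k+1}}{B_k*B_{k+1}}\le e^{Cm}q_k(\sigma_k).
$$
By (b) and (d), $\hat A_k/A_k\le e^{Cm}$. Substitute both bounds in (A3). ∎

**A4. Summing over paths.** The next lemma assumes nothing about the mixing of the chain.

**Lemma 8.** *Let $\mu$ be the law of a Markov chain $\zeta_0,\dots,\zeta_K$, with initial and transition densities $g_0,\dots,g_K$ relative to probability measures $\nu_0,\dots,\nu_K$. Draw $J$ candidates from each $\nu_k$, all independently. Let $V$ be the average of $\prod_kg_k$ over the $J^{K+1}$ paths through the candidates. Then, for any $R,\delta>0$,*
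$$
\mathbb E|V-1|\le2\mu\big[\max_kg_k>R\big]+2(K+1)^2\delta+\Big(\Big(1+\frac R{\delta J}\Big)^{K+1}-1\Big)^{1/2}.
$$

*Proof.* For $-1\le i<k$, let $g_{ik}$ be the density of $\zeta_k$ given $\zeta_i$, with no conditioning when $i=-1$. Conditioning on $\zeta_0,\dots,\zeta_{k-1}$ shows that $\mathbb E_\mu[g_{ik}/g_k]\le1$. Let $\mathcal G$ be the set of paths on which $g_{ik}\le R/\delta$ for all $i<k$. Then
$$\mu(\mathcal G^c)\le\mu\big[\max_kg_k>R\big]+(K+1)^2\delta.$$

Let $V_{\mathcal G}$ be the contribution to $V$ from paths in $\mathcal G$. Its mean is $\mu(\mathcal G)$, and the remainder is nonnegative with mean $\mu(\mathcal G^c)$. So
$$\mathbb E|V-1|\le2\mu(\mathcal G^c)+(\operatorname{Var}V_{\mathcal G})^{1/2}.$$

For $S\subseteq\{0,\dots,K\}$, let $g_S$ be the marginal of $\mathbf 1_{\mathcal G}\prod_kg_k$ on the coordinates in $S$. Classify pairs of paths by the set $S$ of times at which they use the same candidate. This gives
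$$
\mathbb EV_{\mathcal G}^2=\sum_SJ^{-|S|}(1-1/J)^{K+1-|S|}\int g_S^2\prod_{k\in S}d\nu_k.
$$
The term $S=\varnothing$ is at most $\mu(\mathcal G)^2$.

For other $S$, the Markov property bounds $g_S$ by the product of the $g_{ik}$ over consecutive elements $i<k$ of $\{-1\}\cup S$. Moreover, $g_S$ vanishes unless each of these factors is at most $R/\delta$. Hence $g_S\le(R/\delta)^{|S|}$. Since $g_S$ integrates to at most $1$, the same bound holds for the integral of $g_S^2$. Summing over nonempty $S$ bounds the variance by $(1+R/(\delta J))^{K+1}-1$. ∎

**A5. Conclusion.** The output $\hat{\mathcal L}$ is the average, over all paths through the candidates, of $p_0\prod_k\hat A_k\big/\prod_kq_k$. Each $q_k$ is positive on all states, so Lemma 3 and (3) give part 1.

When $\mathcal L(Z)>0$, the ratio $\hat{\mathcal L}/\mathcal L(Z)$ is the variable $V$ of Lemma 8 for the chain in A3. Take $R$ from Lemma 7, and put $\delta=e^{-m}$ and $J=\lceil Re^{3m}\rceil$. Averaging over $Z$ gives
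$$
\mathbb E\big|\hat{\mathcal L}/\mathcal L-1\big|\le2p_*+C(K+1)^2e^{-m}.
$$
Since $K\le T+1$, we can choose $C_0$ so that Lemma 5 applies and the last term is at most $\varepsilon$. This proves part 3.

For each block, the algorithm draws and evaluates $J$ proposals and makes $J^2$ calls to (7). Each of these requires at most $e^{Cm}$ pruning passes. A call to (7) also generates at most $\Gamma$ events, where $\mathbb E\Gamma\le2h_0$, and evaluates $|\mathcal N_k|$ likelihood ratios. The total expected cost is at most $(K+|Z|)e^{Cm}$, which proves part 2. ∎

## Appendix B. Proof of Theorem 3

Consider the model of §5.2, and put $\gamma=1/(2N^h)$. Call a round *full* if, in its second phase, each of the locations $1,\dots,h$ holds exactly one carrier. The reporter's rate is then $1+\gamma P(s_e)$, where $s$ is the vector of strains and $e$ is the tuple of those carriers. If one of these locations is empty, the rate is $1$.

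**B1. Typical rounds.** Suppose that a round starts with all carriers at location $0$. Each carrier independently moves to each given location with probability $(1+o(1))n^{-3}$. So the round is full with probability $(1+o(1))n^{-2h}$. The probability that all $h$ locations are occupied and the round is not full is $O(n^{-2h-2})$. The probability that some carrier fails to return is at most $ne^{-n}$.

With probability $1-o(1)$, therefore, neither exception ever occurs, and the number of full rounds is between $3n$ and $4n$. We call such a run *regular*. Rounds that start with all carriers at location $0$ have independent, identically distributed moves, and the tuple in a full round is uniform.

**B2. A reference density.** The moves are observed in $Z$ and do not depend on the strains. Let $\phi_+,\phi_-,\phi_0$ be the densities of Poisson processes with rates $1+\gamma$, $1-\gamma$ and $1$ over one second phase. Define $\mathcal L_0(Z)$ as the density of the moves, times $(\phi_++\phi_-)/2$ for each full round, times $\phi_0$ for each other round. It is an explicit probability density and can be evaluated within a factor $2$ in polynomial time.

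Because $P$ is balanced, the law of $Z$ in the model with redrawn strains is within $o(1)$ of $\mathcal L_0$ in total variation.

Now draw $Z$ from the model with fixed strains. The Hellinger affinity of $\phi_+$ and $\phi_-$ is at most $\exp(-n^{2h+1}\gamma^2/2)$, which is at most $e^{-n/9}$ for large $n$. By Markov's inequality, with probability $1-o(1)$, the density with the wrong sign is at most $1/n$ times the correct one in every full round.

The likelihood $\mathcal L$ is an average over $2^n$ strain vectors. Keeping only the true one shows that, with probability $1-o(1)$,
$$
\frac{\mathcal L(Z)}{\mathcal L_0(Z)}\ge2^{-n}\,2^{3n}\,(1+1/n)^{-4n}\ge2^{2n-6}.\tag{B1}
$$
In particular, the two models are at total variation distance $1-o(1)$.

**B3. The reduction.** Given tuples $e_1,\dots,e_{4n}$ and signs $b_1,\dots,b_{4n}$, generate a genealogy as follows. Simulate the moves round by round. In the $a$th full round, let the carriers that move be those of $e_a$, and sample the reporter at rate $1+\gamma b_a$. In other rounds use rate $1$. Stop if the run is not regular. This takes polynomial time.

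If $b_a=P(s_{e_a})$ for all $a$, the output is within $o(1)$ in total variation of the model with fixed strains. If the signs are independent and uniform, it is within $o(1)$ of $\mathcal L_0$. A polynomial-time test between the two models with nonvanishing advantage would thus contradict (G). This proves part 2.

Finally, suppose that an estimator as in part 1 exists. Return $0$ if it runs for more than ten times its bound on expected time. Accept if $\hat{\mathcal L}$ is at least $2^{n-8}$ times the computed value of $\mathcal L_0$.

Under the model with fixed strains, (B1) gives $\hat{\mathcal L}\ge2^{n-7}\mathcal L_0$, and hence acceptance, with probability at least $2/5-o(1)$. Under $\mathcal L_0$, the mean of $\hat{\mathcal L}/\mathcal L_0$ is at most $2\int\mathcal L\,dZ=2$, so acceptance has probability at most $2^{10-n}$. This test contradicts part 2. ∎

## References

Aitchison L (2019). Tensor Monte Carlo: particle methods for the GPU era. *NeurIPS* 32.

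Andrieu C, Roberts GO (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37:697–725.

Applebaum B (2013). Pseudorandom generators with long stretch and low locality from random local one-way functions. *SIAM J. Comput.* 42:2008–2037.

Applebaum B, Lovett S (2018). Algebraic attacks against random local functions and their countermeasures. *SIAM J. Comput.* 47:52–79.

Atar R, Zeitouni O (1997). Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.* 35:36–55.

Ben Arous G, Zeitouni O (1999). Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.* 35:85–102.

Birkhoff G (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85:219–227.

Chatterjee S, Diaconis P (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28:1099–1135.

DeWitt WS, Evans SN, Hiesmayr E, Hummel S (2024). Mean-field interacting multi-type birth-death processes with a view to applications in phylodynamics. arXiv:2307.06010.

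Earn DJD, Rohani P, Bolker BM, Grenfell BT (2000). A simple model for complex dynamical transitions in epidemics. *Science* 287:667–670.

Freyman WA, Höhna S (2019). Stochastic character mapping of state-dependent diversification reveals the tempo of evolutionary decline in self-compatible Onagraceae lineages. *Syst. Biol.* 68:505–519.

Goldreich O (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.

King AA, Lin Q, Ionides EL (2022). Markov genealogy processes. *Theor. Popul. Biol.* 143:77–91.

King AA, Lin Q, Ionides EL (2024). Exact phylodynamic likelihood via structured Markov genealogy processes. arXiv:2405.17032.

Kühnert D, Stadler T, Vaughan TG, Drummond AJ (2014). Simultaneous reconstruction of evolutionary history and epidemiological dynamics from viral sequences with the birth-death SIR model. *J. R. Soc. Interface* 11:20131106.

Kuntz J, Crucinio FR, Johansen AM (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.* 32:12.

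Leventhal GE, Günthard HF, Bonhoeffer S, Stadler T (2014). Using an epidemiological model for phylogenetic inference reveals density dependence in HIV transmission. *Mol. Biol. Evol.* 31:6–17.

Lin MT, Zhang JL, Cheng Q, Chen R (2005). Independent particle filters. *J. Amer. Statist. Assoc.* 100:1412–1421.

Maddison WP, Midford PE, Otto SP (2007). Estimating a binary character's effect on speciation and extinction. *Syst. Biol.* 56:701–710.

Müller NF, Rasmussen DA, Stadler T (2017). The structured coalescent and its approximations. *Mol. Biol. Evol.* 34:2970–2981.

Neal RM (2003). Markov chain sampling for non-linear state space models using embedded hidden Markov models. arXiv:math/0305039.

Seneta E (2006). *Non-negative Matrices and Markov Chains.* Springer.

Stadler T, Bonhoeffer S (2013). Uncovering epidemiological dynamics in heterogeneous host populations using phylogenetic methods. *Phil. Trans. R. Soc. B* 368:20120198.

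van de Geer S (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23:1779–1801.

van der Meulen F, Schauer M (2020). Automatic backward filtering forward guiding for Markov processes and graphical models. arXiv:2010.03509.

Vaughan TG, Leventhal GE, Rasmussen DA, Drummond AJ, Welch D, Stadler T (2019). Estimating epidemic incidence and prevalence from genomic data. *Mol. Biol. Evol.* 36:1804–1816.

Veach E, Guibas LJ (1995). Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 419–428.

Volz EM (2012). Complex population dynamics and the coalescent under neutrality. *Genetics* 190:187–201.
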